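\documentclass[a4paper,11pt,DIV=11,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\ii}{\mathrm{i}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{Ran}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
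\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exact criteria for open-loop stabilizability and sufficient criteria for feedback stabilization in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions of Hautus type for open-loop stabilizability, valid for every $C_0$-semigroup on a complex Banach space and every bounded control operator. We also determine the semigroups for which the Hautus range condition alone is sufficient, whatever the control operator: they are those satisfying a dissipation estimate at a single time. For these semigroups, and for all semigroups on spaces which are reflexive or of nontrivial type, we show that open-loop stabilizability by $L_r$-controls with $r>1$ implies stabilizability by a static feedback. The feedback is positively homogeneous and locally Lipschitz away from the origin; a linear one need not exist. Such a feedback also exists, in every Banach space, under the uncertainty principle and the dissipation estimate used by Egidi, Gallaun, Seifert and Tautenhahn, with any positive dissipation rate. As an application we characterize stabilizability from thick sets for coupled fractional diffusion equations in $L_p(\R^d)$, $p\in[1,\infty)$.
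\\[1ex]
\textsf{\textbf{Mathematics Subject Classification (2020).}} 47D06, 93D15, 93D23, 93B07, 93C25.
\\[1ex]
\textsf{\textbf{Keywords.}} Stabilizability, Banach space, $C_0$-semigroups, Hautus test, nonlinear feedback, thick sets
\end{abstract}

\section{Introduction}

Let $-A$ generate a $C_0$-semigroup $(S_t)_{t\geq0}$ on a complex Banach space $X$, and let $B$ be a bounded operator from a second such space $U$ into $X$. The object of this paper is the system
\begin{equation}\label{eq:system}
\dot x(t)=-Ax(t)+Bu(t),\qquad t>0,\qquad x(0)=x_0 .
\end{equation}
We ask two questions. When is \eqref{eq:system} open-loop stabilizable, in the sense that every initial state admits a control $u\in L_r((0,\infty);U)$ producing exponential decay? And when can this control be taken to be a function $u(t)=F(x(t))$ of the current state?

In Hilbert spaces the two questions coincide for $r=2$ by Riccati theory. Tr\'elat, Wang and Xu \cite{TWX} answered them by a weak observability inequality for the dual system and asked how it is related to Hautus tests. An associated feedback law is given in \cite{MWY}, and in \cite{HWW,LWXY} the inequality is derived from an uncertainty principle and a dissipation estimate. Egidi, Gallaun, Seifert and Tautenhahn \cite{EGST} carried the open-loop part of this theory over to Banach spaces. Their criterion \cite[Corollary 3.4]{EGST}, in the form established by its proof, reads as follows. Suppose that $\norm{S_t}\le M\e^{\omega t}$ with $\omega\geq0$, and that some $P\in\cL(X)$ satisfies
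\begin{equation}\label{eq:EGST}
\norm{P'x'}\le C\norm{B'P'x'}\quad(x'\in X'),\qquad
\norm{S_t(\id-P)}\le M_P\e^{-\omega_Pt}\quad(t>0)
\end{equation}
with $\omega_P>\omega$. Then \eqref{eq:system} is open-loop stabilizable with uniform cost. This condition is far from necessary, since it fails already for simple systems in which one component is controlled through another, and it provides no feedback.

In finite dimensions, stabilizability is equivalent to the Hautus condition \cite{Hau}
\begin{equation}\label{eq:H}
\ran(\lambda+A)+\ran(B)=X\qquad\text{for all }\lambda\in\C\text{ with }\re\lambda\geq0. \tag{H}
\end{equation}
The classical extensions split off an unstable part of the spectrum, usually of finite multiplicity, see \cite{Tri,BT}. Kunisch, Wang and Yu \cite{KWY} study a quantitative frequency condition in Hilbert spaces, which they show to be necessary in general and sufficient for special classes of systems. In Banach spaces, Chen, Mironchenko and Wirth \cite{CMW} characterize a dual property, output-to-state stability, by Lyapunov functions, and they recover the finite-dimensional equivalences when the unstable subspace has finite dimension. Olive \cite{Oli} reduces null-controllability to a Hautus test for systems which are null-controllable up to finite-dimensional spaces.

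In Section~\ref{sec:criteria} we answer the first question without compactness, spectral splitting or geometric assumptions. Open-loop stabilizability is equivalent to a range condition for $S_T$ at one arbitrary time $T$. It is also equivalent to \eqref{eq:H} together with a weak observability inequality that has a remainder of lower order (Theorem~\ref{thm:main}). Moreover, \eqref{eq:H} alone suffices for all $B$ if and only if $\norm{S_{t_0}(\id-P)}<1$ for one time $t_0$ and one bounded operator $P$ with range in $D(A)$ (Corollary~\ref{cor:hautus}). These results build on the duality theorem of \cite{EGST}, which we recall in Section~\ref{sec:concepts}. There we also show that uniformity of the cost is automatic.

Section~\ref{sec:feedback} treats the second question. Outside Hilbert spaces even exact controllability does not guarantee a stabilizing linear feedback, see \cite{Prz} and the discussion in \cite{CMW}. We therefore allow $F$ to be merely positively homogeneous, bounded on the unit ball, and locally Lipschitz away from zero. Theorem~\ref{thm:feedback} shows that open-loop stabilizability with $r>1$ yields such a feedback if $X$ is reflexive or has nontrivial type, or if the semigroup satisfies the single-time estimate above. The control space is arbitrary. In every Banach space, \eqref{eq:EGST} yields such a feedback as soon as $\omega_P>0$, with any decay rate below $\omega_P$ (Corollary~\ref{cor:EGST}). Thus the criterion of \cite{EGST} holds with the optimal threshold and a closed-loop conclusion. In non-reflexive spaces a differentiable Lyapunov function is not available in general. We use instead the value function of a problem in which the control acts by impulses at the times of a Poisson process. We do not settle the second question for arbitrary semigroups on spaces such as $L_1$ or $C_0$.

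In Section~\ref{sec:application} we turn to systems of Fourier multipliers with integrable kernels on $L_p(\R^d)$, $p\in[1,\infty)$, controlled from a thick set through possibly fewer inputs than equations. For these, both kinds of stabilizability are equivalent to a rank condition on the symbol.

\section{Stabilizability and auxiliary concepts}\label{sec:concepts}

Throughout, $X$, $U$, $(S_t)_{t\ge0}$, $A$ and $B$ are as in the introduction. We fix $M\geq1$ and $\omega\geq0$ with $\norm{S_t}\le M\e^{\omega t}$, a number $\beta>\omega$, and we write
\[
R=(\beta+A)^{-1},\qquad M_T=\sup_{0\le t\le T}\norm{S_t}.
\]
Let $r\in[1,\infty]$ and $1/r+1/r'=1$. Solutions of \eqref{eq:system} are mild solutions $x(t)=S_tx_0+L_tu$, where
\[
L_t\in\cL(L_r((0,t);U),X),\qquad L_tu=\int_0^tS_{t-s}Bu(s)\drm s .
\]
For $x'\in X'$ let $o_T(x')$ be the norm in $L_{r'}(0,T)$ of the lower semicontinuous function $t\mapsto\norm{B'S_t'x'}$. Then $o_T(x')=\norm{L_T'x'}$ by \cite[Theorem 2.1]{Vie}. Clearly $o_T$ is a continuous seminorm which increases with $T$, and
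\begin{equation}\label{eq:o}
o_T(S_s'x')\le o_{s+T}(x')\le o_s(x')+o_T(S_s'x').
\end{equation}
We will often use that a bounded operator between Banach spaces is surjective if and only if its dual is bounded below.

\subsection{Open-loop stabilizability}

\begin{definition}
We call \eqref{eq:system} \emph{open-loop stabilizable w.r.t.\ $L_r$} if each $x_0\in X$ admits $u\in L_r((0,\infty);U)$ and $K,\epsilon>0$ such that $\norm{u}_{L_r}\le K\norm{x_0}$ and $\norm{x(t)}\le K\e^{-\epsilon t}\norm{x_0}$ for $t\geq0$. We add the word \emph{cost-uniformly} if $K$ and $\epsilon$ can be chosen independently of $x_0$.
\end{definition}

The first notion is formally weaker than its namesake in \cite{EGST}, where the decay estimate is uniform in $x_0$. The second notion is the one used there.

\begin{theorem}[{\cite[Proposition 2.5 and Theorem 2.8]{EGST}}]\label{thm:duality}
The following are equivalent.
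\begin{enumerate}[(a)]
\item The system \eqref{eq:system} is cost-uniformly open-loop stabilizable w.r.t.\ $L_r$.
\item There are $T,C>0$ and $\alpha\in(0,1)$ such that each $x\in X$ admits $u\in L_r((0,T);U)$ with $\norm u_{L_r}\le C\norm x$ and $\norm{S_Tx+L_Tu}\le\alpha\norm x$.
\item There are $T,C>0$ and $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:weakobs}
\norm{S_T'x'}\le C\,o_T(x')+\alpha\norm{x'}\qquad(x'\in X').
\end{equation}
\end{enumerate}
\end{theorem}

Applying (b) on consecutive intervals gives a control with $\norm{x(kT)}\le\alpha^k\norm{x_0}$ whose norm on $(kT,(k+1)T)$ is at most $C\alpha^k\norm{x_0}$. Hence there are $K,\epsilon>0$ such that each $x_0$ admits a control with
\begin{equation}\label{eq:decay}
\norm{x(t)}+\norm{u}_{L_r((t,\infty);U)}\le K\e^{-\epsilon t}\norm{x_0}\qquad(t\geq0).
\end{equation}

\begin{proposition}\label{prop:uniform}
If \eqref{eq:system} is open-loop stabilizable w.r.t.\ $L_r$, then it is so cost-uniformly. If in addition $r>1$, the same holds w.r.t.\ $L_q$ for all $q\in[1,\infty]$.
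\end{proposition}

\begin{proof}
Let $X_n$ be the set of initial states admitting a control with $\norm u_{L_r}\le n$ and $\norm{x(t)}\le n\e^{-t/n}$ for all $t$. These sets are absolutely convex and cover $X$. By Baire's theorem, some $\overline{X_n}$ contains a closed ball of radius $\rho>0$ around $0$. Fix $T>0$ with $n\e^{-T/n}\le\rho/4$. If $\norm x=\rho$, choose $y\in X_n$ with $\norm{S_T(x-y)}\le\rho/4$. The control belonging to $y$ satisfies $\norm{S_Tx+L_Tu}\le\rho/2$. By scaling, Theorem~\ref{thm:duality}(b) holds with $C=n/\rho$ and $\alpha=1/2$.

Let $1<r<\infty$ and $f(t)=\norm{B'S_t'x'}$. For each $\eta>0$, Young's inequality gives a constant $C_\eta$ with
\[
\norm f_{L_{r'}(0,T)}\le\norm f_{L_1(0,T)}^{1/r'}\bigl(M_T\norm B\norm{x'}\bigr)^{1/r}\le C_\eta\norm f_{L_1(0,T)}+\eta\norm{x'}.
\]
For small $\eta$ this turns \eqref{eq:weakobs} for the exponent $r$ into \eqref{eq:weakobs} for the exponent $\infty$. Finally, Theorem~\ref{thm:duality}(b) for the exponent $\infty$ implies the same statement for every exponent.
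\end{proof}

\subsection{Homogeneous feedback laws}

\begin{definition}
A \emph{homogeneous feedback} is a map $F\colon X\to U$ which is bounded on the unit ball, locally Lipschitz on $X\setminus\{0\}$, and satisfies $F(sx)=sF(x)$ for $s\geq0$. It is \emph{stabilizing} if there are $K,\epsilon>0$ such that all mild solutions of
\begin{equation}\label{eq:closed}
\dot x(t)=-Ax(t)+BF(x(t)),\qquad x(0)=x_0,
\end{equation}
satisfy $\norm{x(t)}\le K\e^{-\epsilon t}\norm{x_0}$ for $t\geq0$.
\end{definition}

\begin{remark}\label{rem:wellposed}
Equation \eqref{eq:closed} has exactly one global mild solution. Indeed, local existence and uniqueness at nonzero states follow from the contraction principle. Since $\norm{F(x)}\le C\norm x$, Gronwall's lemma gives a constant $K_1$ with
\begin{equation}\label{eq:gronwall}
\norm{x(t)}\le K_1\norm{x(s)}\qquad(0\le s\le t\le s+1),
\end{equation}
so a solution which reaches $0$ stays there. On a bounded interval of existence $F(x(\cdot))$ is bounded. By Duhamel's formula $x$ then has a limit at the right endpoint and can be continued.

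A stabilizing $F$ makes \eqref{eq:system} open-loop stabilizable w.r.t.\ every $L_r$. By homogeneity, $x$ solves \eqref{eq:closed} if and only if $\e^{\gamma t}x(t)$ solves it with $A-\gamma$ in place of $A$. A stabilizing feedback for $A-\gamma$ therefore gives the decay rate $\gamma$ for $A$.
\end{remark}

We need two standard tools. The first is the partition of unity argument behind Artstein's theorem \cite{Art}. The second is a criterion involving a non-coercive Lyapunov function, cf.\ \cite{MW}. Let $\Sigma$ denote the unit sphere of $X$.

\begin{lemma}\label{lem:selection}
Let $\varphi\colon\Sigma\times U\to\R$ be continuous in the first and convex in the second variable, and let $\inf_v\varphi(x,v)<0$ for all $x\in\Sigma$. Then there is a positively homogeneous $f\colon X\to U$, locally Lipschitz on $X\setminus\{0\}$, with $\varphi(x,f(x))<0$ for all $x\in\Sigma$.
\end{lemma}

\begin{proof}
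The open sets $\{\varphi(\cdot,v)<0\}$, $v\in U$, cover the metric space $\Sigma$. Take a locally finite open refinement $(O_i)$ and vectors $v_i$ with $\varphi(\cdot,v_i)<0$ on $O_i$. With $\psi_i=\min\{1,\operatorname{dist}(\cdot,\Sigma\setminus O_i)\}$, the function $f=\sum_i\psi_iv_i/\sum_i\psi_i$ is locally Lipschitz on $\Sigma$, and $\varphi(x,f(x))<0$ by convexity. Extend $f$ homogeneously.
\end{proof}

\begin{lemma}\label{lem:lyapunov}
Let $F$ be a homogeneous feedback, $q\in\{1,2\}$ and $c>0$. Let $V\colon X\to\R$ be convex and continuous, and assume that for all $x\in X$
\[
0\le V(x)\le c\norm x^q,\qquad
\limsup_{h\downarrow0}\frac{V(S_hx+hBF(x))-V(x)}h\le-\frac12\norm x^q .
\]
Then $F$ is stabilizing.
\end{lemma}

\begin{proof}
As $F$ is continuous, solutions of \eqref{eq:closed} satisfy $x(t+h)=S_hx(t)+hBF(x(t))+o(h)$. As $V$ is locally Lipschitz, the upper right Dini derivative of the continuous function $V(x(\cdot))$ is at most $-\frac12\norm{x(t)}^q\le-V(x(t))/(2c)$. Hence $V(x(t))\le c\,\e^{-t/(2c)}\norm{x_0}^q$, and for $t\geq1$ we get from \eqref{eq:gronwall}
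\[
\norm{x(t)}^q\le K_1^q\int_{t-1}^t\norm{x(s)}^q\drm s\le2K_1^q\,V(x(t-1)).
\]
For $t\le1$ we use \eqref{eq:gronwall} directly.
\end{proof}

\section{Necessary and sufficient conditions for stabilizability}\label{sec:criteria}

The bounded operator $H_\lambda=(\lambda+A)R=\id+(\lambda-\beta)R$ has the same range as $\lambda+A$. Thus \eqref{eq:H} holds if and only if for each $\lambda$ with $\re\lambda\geq0$ there is $c_\lambda$ such that
\begin{equation}\label{eq:Hdual}
\norm{x'}\le c_\lambda\bigl(\norm{H_\lambda'x'}+\norm{B'x'}\bigr)\qquad(x'\in X').
\end{equation}
This is an uncertainty principle for approximate eigenvectors only, and nothing is assumed about the dependence of $c_\lambda$ on $\lambda$.

\begin{theorem}\label{thm:main}
Let $r\in[1,\infty]$ and $T>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item The system \eqref{eq:system} is open-loop stabilizable w.r.t.\ $L_r$ (equivalently, cost-uniformly so).
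\item $\ran(z-S_T)+\ran(L_T)=X$ for all $z\in\C$ with $\abs z\geq1$.
\item Condition \eqref{eq:H} holds, and there are $T_0,C>0$ and $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:relaxed}
\norm{S_{T_0}'x'}\le C\bigl(o_{T_0}(x')+\norm{R'x'}\bigr)+\alpha\norm{x'}\qquad(x'\in X').
\end{equation}
\end{enumerate}
\end{theorem}

Condition (c) has the shape of a compactness--uniqueness argument, cf.\ \cite{Oli}, but $R$ need not be compact. Compactness is replaced by the following lemma. Its proof uses the familiar passage to bounded sequences modulo null sequences, cf.\ \cite{Ber,NP}.

\begin{lemma}\label{lem:discrete}
Let $Y$ be a complex Banach space, $Q\in\cL(Y)$, and $\nu$ a continuous seminorm on $Y$. Assume that for each $\abs z\geq1$ there is $c_z$ with $\norm y\le c_z(\norm{(z-Q)y}+\nu(y))$ for all $y\in Y$. Then there are $N\in\N$ and $C>0$ such that
\[
\norm{Q^Ny}\le C\sum_{k=0}^{N-1}\nu(Q^ky)+\frac12\norm y\qquad(y\in Y).
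\]
\end{lemma}

\begin{proof}
The norm of the class $\hat y$ of $(y_n)$ in $\hat Y=\ell_\infty(Y)/c_0(Y)$ is $\limsup_n\norm{y_n}$. Let $\hat Q$ act as $Q$ in each entry, and put $\hat\nu(\hat y)=\limsup_n\nu(y_n)$. The hypothesis carries over to $\hat Q$ and $\hat\nu$. The subspace
\[
Z=\{\hat y\in\hat Y:\hat\nu(\hat Q^k\hat y)=0\text{ for all }k\in\N_0\}
\]
is closed and $\hat Q$-invariant, and $z-\hat Q$ is bounded below on $Z$ for $\abs z\geq1$. A spectral value of maximal modulus is an approximate eigenvalue. Hence $Z=\{0\}$, or $\hat Q|_Z$ has spectral radius less than $1$. In both cases $\norm{\hat Q^m|_Z}<1/2$ for some $m\in\N$.

We claim that there is $n\in\N$ with
\begin{equation}\label{eq:claim}
\norm{Q^my}\le n\sum_{k=0}^{n-1}\nu(Q^ky)+\frac12\norm y\qquad(y\in Y).
\end{equation}
Otherwise, for each $n$ some unit vector $y_n$ violates \eqref{eq:claim}. Then $\norm{Q^my_n}>1/2$, and $\nu(Q^ky_n)\le\norm{Q^m}/n$ for $n>k$. So $(y_n)$ defines a unit vector $\hat y\in Z$ with $\norm{\hat Q^m\hat y}\geq1/2$, a contradiction.

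Iterating \eqref{eq:claim} $j$ times and then applying $Q^n$, we obtain
\[
\norm{Q^{jm+n}y}\le2n\norm{Q^n}\sum_{k=0}^{jm+n-1}\nu(Q^ky)+2^{-j}\norm{Q^n}\norm y .
\]
Take $N=jm+n$ with $j$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two versions of (a) agree by Proposition~\ref{prop:uniform}.

(b)$\Rightarrow$(a). By duality, (b) is the hypothesis of Lemma~\ref{lem:discrete} for $Y=X'$, $Q=S_T'$ and $\nu=o_T$. By \eqref{eq:o}, the sum in its conclusion is at most $N o_{NT}(y)$. This gives \eqref{eq:weakobs} at time $NT$, and Theorem~\ref{thm:duality} applies.

(a)$\Rightarrow$(c). Inequality \eqref{eq:relaxed} follows from \eqref{eq:weakobs}. Given $x_0\in X$, choose $u$ as in \eqref{eq:decay}. The Laplace transforms $\hat x$ and $\hat u$ are holomorphic for $\re\lambda>-\epsilon$, and
\[
H_\lambda\hat x(\lambda)=R\bigl(x_0+B\hat u(\lambda)\bigr).
\]
This identity holds for $\re\lambda>\omega$ by Duhamel's formula, and hence for $\re\lambda>-\epsilon$. It shows that $\hat x(\lambda)\in D(A)$ and $x_0=(\lambda+A)\hat x(\lambda)-B\hat u(\lambda)$. Thus \eqref{eq:H} holds.

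(c)$\Rightarrow$(b). Suppose that (b) fails at $z=\e^{\lambda T}$, where $\re\lambda\geq0$. Then there are unit vectors $x_n'\in X'$ with $(z-S_T')x_n'\to0$ and $o_T(x_n')\to0$. In particular $z$ lies in the spectrum of $S_T'$, so $\abs z\le\e^{\omega T}$. Using \eqref{eq:o} we get
\begin{equation}\label{eq:approx}
S_{kT}'x_n'-z^kx_n'\to0\quad(k\in\N),\qquad o_t(x_n')\to0\quad(t>0).
\end{equation}

We show that $R'x_n'\to0$, using Fourier coefficients as in the proofs of spectral mapping theorems \cite[Section IV.3]{EN}. For $g\in L_1(0,T)$ let $Q_gx=\int_0^Tg(t)S_tx\drm t$, so that $\norm{Q_g}\le M_T\norm g_{L_1}$. For $k\in\Z$ put $\lambda_k=\lambda+2\pi\ii k/T$ and $g_k(t)=\e^{-\lambda_kt}$. Then
\[
Q_{g_k}H_{\lambda_k}=(\id-z^{-1}S_T)R,\qquad Q_{g_k}Bv=L_T\bigl(g_k(T-\cdot)v\bigr)\quad(v\in U).
\]
Consequently $H_{\lambda_k}'Q_{g_k}'x_n'\to0$ and $\norm{B'Q_{g_k}'x_n'}\le\norm{g_k}_{L_r}\,o_T(x_n')\to0$. By \eqref{eq:Hdual} at $\lambda_k$ we get $Q_{g_k}'x_n'\to0$ for each $k$. The $g_k$ span a dense subspace of $L_1(0,T)$, so $Q_g'x_n'\to0$ for every $g\in L_1(0,T)$. For $g(t)=\e^{-\beta t}$ we have $Q_g=(\id-\e^{-\beta T}S_T)R$, and therefore $(1-\e^{-\beta T}z)R'x_n'\to0$. The scalar factor is nonzero, so $R'x_n'\to0$.

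Now apply \eqref{eq:relaxed} to $S_{jT_0}'x_n'$ for $j=0,1,\dots$. The terms with the factor $C$ tend to zero, by \eqref{eq:o}, \eqref{eq:approx} and because $R'$ commutes with $S_t'$. By induction, $\limsup_n\norm{S_{jT_0}'x_n'}\le\alpha^j$. Hence $\limsup_n\norm{S_t'x_n'}<1$ for all large $t$. This contradicts $\norm{S_{kT}'x_n'}\to\abs z^k\geq1$.
\end{proof}

We next identify the semigroups for which \eqref{eq:relaxed} can be omitted.

\begin{definition}
The semigroup satisfies the \emph{single-time dissipation estimate} if there are $t_0>0$ and $P\in\cL(X)$ such that
\begin{equation}\label{eq:D}
\ran(P)\subset D(A)\qquad\text{and}\qquad\norm{S_{t_0}(\id-P)}<1. \tag{D}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:D}
The following are equivalent.
\begin{enumerate}[(a)]
\item The semigroup satisfies \eqref{eq:D}.
\item There are $T,C>0$ and $\alpha\in(0,1)$ with $\norm{S_T'x'}\le C\norm{R'x'}+\alpha\norm{x'}$ for all $x'\in X'$.
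\item $\delta(t):=\limsup_{h\downarrow0}\norm{S_{t+h}-S_t}$ tends to $0$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). The operator $\tilde P=(\beta+A)P$ is bounded by the closed graph theorem. Take duals in $S_{t_0}=RS_{t_0}\tilde P+S_{t_0}(\id-P)$.

(b)$\Rightarrow$(c). Iteration gives $\norm{S_{jT}'x'}\le C_j\norm{R'x'}+\alpha^j\norm{x'}$. We insert $(S_h'-\id)x'$ and use that $\norm{(S_h-\id)R}\to0$ as $h\downarrow0$. This yields $\delta(jT)\le(M+1)\alpha^j$. For $t\in[jT,(j+1)T]$ we have $\delta(t)\le M_T\delta(jT)$.

(c)$\Rightarrow$(a). Choose $t_0>0$ with $\delta(t_0)<1$, and let $Px=h^{-1}\int_0^hS_tx\drm t$ with $h$ small.
\end{proof}

Thus \eqref{eq:D} says that the critical growth bound of \cite{NP} is negative. It holds for every eventually norm continuous semigroup, and in particular for every analytic one.

\begin{corollary}\label{cor:hautus}
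Let $r\in[1,\infty]$. The following are equivalent.
\begin{enumerate}[(a)]
\item The semigroup satisfies \eqref{eq:D}.
\item For every Banach space $U$ and every $B\in\cL(U,X)$, the system \eqref{eq:system} is open-loop stabilizable w.r.t.\ $L_r$ if and only if \eqref{eq:H} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (a), Lemma~\ref{lem:D}(b) gives \eqref{eq:relaxed} for every $B$, and (b) follows from Theorem~\ref{thm:main}. Conversely, assume (b) and take $U=X$, $B=R$. Condition \eqref{eq:H} holds because $x=(\lambda+A)Rx+(\beta-\lambda)Rx$. By Proposition~\ref{prop:uniform} and Theorem~\ref{thm:duality} we obtain \eqref{eq:weakobs}. Since $o_T(x')\le T^{1/r'}M_T\norm{R'x'}$ for this $B$, Lemma~\ref{lem:D}(b) follows.
\end{proof}

\section{Sufficient conditions for stabilization by feedback}\label{sec:feedback}

We write
\[
\delta_B(t)=\limsup_{h\downarrow0}\norm{(S_{t+h}-S_t)B},\qquad
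X_{\mathrm s}=\Bigl\{x\in X:\int_0^\infty\norm{S_tx}\drm t<\infty\Bigr\}.
\]
Recall that $X$ has \emph{nontrivial type} if there are $q\in(1,2]$ and $C_q$ such that $\E\norm{\sum_i\epsilon_ix_i}\le C_q(\sum_i\norm{x_i}^q)^{1/q}$ for all finite families $(x_i)$ in $X$, where the $\epsilon_i$ are independent symmetric signs.

\begin{theorem}\label{thm:feedback}
The system \eqref{eq:system} has a stabilizing homogeneous feedback in each of the following cases.
\begin{enumerate}[(a)]
\item $X$ is reflexive, and \eqref{eq:system} is open-loop stabilizable w.r.t.\ $L_r$ for some $r\in(1,\infty]$.
\item $X$ has nontrivial type, and \eqref{eq:system} is open-loop stabilizable w.r.t.\ $L_r$ for some $r\in(1,\infty]$.
\item $\delta_B(t)\to0$ as $t\to\infty$, and \eqref{eq:system} is open-loop stabilizable w.r.t.\ $L_r$ for some $r\in[1,\infty]$.
\item $X=\ran(B)+X_{\mathrm s}$.
\end{enumerate}
\end{theorem}

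The proof occupies Subsections~\ref{ssec:reflexive} and~\ref{ssec:poisson}. We first record the consequences.

\begin{corollary}\label{cor:equivalence}
\begin{enumerate}[(a)]
\item Let $X$ be reflexive or of nontrivial type, and let $r>1$. Then the conditions of Theorem~\ref{thm:main} are equivalent to the existence of a stabilizing homogeneous feedback.
\item Let $X$ be arbitrary, let the semigroup satisfy \eqref{eq:D}, and let $r\in[1,\infty]$. Then \eqref{eq:H}, open-loop stabilizability w.r.t.\ $L_r$, and the existence of a stabilizing homogeneous feedback are equivalent.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:feedback} with Remark~\ref{rem:wellposed}. For (b), use in addition Corollary~\ref{cor:hautus}, Lemma~\ref{lem:D} and the inequality $\delta_B\le\norm B\,\delta$.
\end{proof}

\begin{corollary}\label{cor:EGST}
Let $X$ and $U$ be arbitrary, and let $P\in\cL(X)$ satisfy \eqref{eq:EGST} with some $\omega_P>0$. Then for every $\gamma\in(0,\omega_P)$ there are a homogeneous feedback $F$ and $K>0$ such that the solutions of \eqref{eq:closed} satisfy $\norm{x(t)}\le K\e^{-\gamma t}\norm{x_0}$ for all $t\geq0$.
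\end{corollary}

\begin{proof}
The first inequality in \eqref{eq:EGST} gives
\[
\norm{x'}\le\norm{P'x'}+\norm{(\id-P')x'}\le C\norm{B'x'}+(C\norm B+1)\norm{(\id-P')x'},
\]
and therefore
\begin{equation}\label{eq:split}
X=\ran(B)+\ran(\id-P).
\end{equation}
By the second inequality, the elements of $\ran(\id-P)$ have integrable orbits under $(\e^{\gamma t}S_t)_{t\ge0}$. Apply Theorem~\ref{thm:feedback}(d) to $A-\gamma$ and use Remark~\ref{rem:wellposed}.
\end{proof}

\begin{remark}
We compare Corollary~\ref{cor:EGST} with \cite[Corollary 3.4]{EGST}.
\begin{enumerate}[(a)]
\item The growth of the semigroup no longer enters. The example $P=0$, $B=0$, $S_t=\e^{-\omega_Pt}\id$ shows that neither $\omega_P=0$ nor $\gamma>\omega_P$ can be admitted.
\item The feedback cannot be chosen linear in general, cf.\ \cite{Prz}. Let $X=\ell_2$, $A=0$, $P=\id$, and let $B\colon\ell_1\to\ell_2$ be surjective, so that \eqref{eq:EGST} holds. If $F$ were linear and stabilizing, then $BF$ would be invertible. Then $F$ would embed $\ell_2$ isomorphically into $\ell_1$, which is impossible.
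\item In the arXiv version of \cite{EGST}, the first inequality in \eqref{eq:EGST} is deduced from $\ran(P)\subset\overline{\ran(PB)}$. The closure has to be removed there. For $X=U=\ell_2$, $A=0$, $P=\id$ and $B=\operatorname{diag}(1/n)$, the range of $B$ is dense, but \eqref{eq:H} fails at $\lambda=0$. The inclusion $\ran(P)\subset\ran(PB)$ implies \eqref{eq:split} and is sufficient.
\end{enumerate}
\end{remark}

\subsection{Reflexive spaces}\label{ssec:reflexive}

Here we follow the classical idea of reading off a feedback from the derivative of a value function, see e.g.\ \cite{BD}. To make the value function differentiable without any assumption on $U$, we add an expensive fictitious control acting in all directions.

\begin{proof}[Proof of Theorem~\ref{thm:feedback}(a)]
In this proof we regard $X$ and $U$ as real spaces. Every reflexive space has an equivalent norm whose square is Fr\'echet differentiable \cite{Tro}, and we equip $X$ with such a norm. We also use that the derivative of a continuous, convex, Fr\'echet differentiable function is norm continuous \cite[Section 2]{Phe}.

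By Proposition~\ref{prop:uniform} there is $c>0$ such that each $x_0$ admits a control with $\int_0^\infty(\norm{x(t)}^2+\norm{u(t)}^2)\drm t\le c\norm{x_0}^2$. Put $\ell=16c^2$. On the reflexive space $\mathcal E=L_2((0,\infty);X)^2$ define
\[
N(y,w)=\int_0^\infty\bigl(\norm{y(t)}^2+\ell\norm{w(t)}^2\bigr)\drm t .
\]
The derivative $j$ of $\norm\cdot^2$ is continuous with $\norm{j(x)}=2\norm x$. So $y\mapsto j\circ y$ is continuous from $L_2((0,\infty);X)$ to $L_2((0,\infty);X')$. Hence $N$ has a continuous G\^ateaux derivative and is Fr\'echet differentiable.

Call $(y,w,u)\in\mathcal E\times L_2((0,\infty);U)$ a \emph{process from $x$} if
\[
y(t)=S_tx+\int_0^tS_{t-s}\bigl(Bu(s)+w(s)\bigr)\drm s\qquad(t\geq0).
\]
Let $V(x)$ be the infimum of the cost $N(y,w)+\norm u_{L_2}^2$ over all processes from $x$. Then $V$ is convex, homogeneous of degree two, and $0\le V(x)\le c\norm x^2$. In particular it is continuous.

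(i) We show that $V$ is continuously differentiable. Let $y_x(t)=\e^{-\beta t}S_tx$ and $Jx=(y_x,-\beta y_x)$. Then $J\in\cL(X,\mathcal E)$, and $(Jx,0)$ is a process from $x$. Therefore
\[
V(x)=\inf_{e\in\mathcal E}\bigl(N(Jx+e)+g(e)\bigr),\qquad
g(e)=\inf\{\norm u_{L_2}^2:(e,u)\text{ is a process from }0\},
\]
where $g\colon\mathcal E\to[0,\infty]$ is convex and $g(0)=0$. Since $N$ is continuous, the infimum does not change if $g$ is replaced by its lower semicontinuous hull. After this replacement it is attained at some $e_x$, by reflexivity and coercivity. Hence there is $p(x)\in X'$ such that, as $k\to0$ in $X$,
\[
V(x+k)-V(x)\le N(Jx+Jk+e_x)-N(Jx+e_x)=\langle k,p(x)\rangle+o(\norm k).
\]
The matching lower bound follows from $V(x+k)-V(x)\geq V(x)-V(x-k)$. So $V$ is Fr\'echet differentiable, and its derivative $p$ is continuous and positively homogeneous. For $\norm k=\norm x$, convexity gives $\langle k,p(x)\rangle\le V(x+k)\le4c\norm x^2$. Thus $\norm{p(x)}\le4c\norm x$.

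(ii) We estimate $V$ along the semigroup. Fix $x$. For $h\in(0,1)$ choose a process from $x$ with cost at most $V(x)+h^2$. Its controls are bounded in $L_2$ uniformly in $h$, so $\int_0^h\norm{y(t)}^2\drm t=h\norm x^2+o(h)$. Its cost after time $h$ is at least $V(y(h))$. With $p_h(t)=S_{h-t}'p(S_hx)$, convexity gives
\[
V(y(h))\geq V(S_hx)+\int_0^h\langle Bu(t)+w(t),p_h(t)\rangle\drm t .
\]
We add the cost on $(0,h)$ and minimize the integrand over $u(t)$ and $w(t)$. This yields
\[
V(x)\geq V(S_hx)+h\norm x^2-\int_0^h\Bigl(\frac{\norm{B'p_h(t)}^2}4+\frac{\norm{p_h(t)}^2}{4\ell}\Bigr)\drm t+o(h).
\]
As $X$ is reflexive, $(S_t')_{t\ge0}$ is strongly continuous, so $\sup_{t\le h}\norm{p_h(t)-p(x)}\to0$. Since $\norm{p(x)}^2/(4\ell)\le\norm x^2/4$, we arrive at
\begin{equation}\label{eq:HJ}
V(S_hx)\le V(x)+h\Bigl(\frac14\norm{B'p(x)}^2-\frac34\norm x^2\Bigr)+o(h).
\end{equation}

(iii) The function $\varphi(x,v)=\norm v^2+\langle Bv,p(x)\rangle+\frac14\norm{B'p(x)}^2-\frac14$ has $\inf_v\varphi(x,v)=-1/4$. Let $F$ be the map given by Lemma~\ref{lem:selection}. On $\Sigma$ we have $(\norm{F(x)}-\frac12\norm{B'p(x)})^2<1/4$, so $F$ is a homogeneous feedback. By homogeneity,
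\[
\langle BF(x),p(x)\rangle\le\tfrac14\norm x^2-\tfrac14\norm{B'p(x)}^2\qquad(x\in X).
\]
By (i) we have $V(S_hx+hBF(x))=V(S_hx)+h\langle BF(x),p(x)\rangle+o(h)$. Together with \eqref{eq:HJ}, this verifies the hypothesis of Lemma~\ref{lem:lyapunov} with $q=2$.
\end{proof}

\subsection{Impulses at random times}\label{ssec:poisson}

For the remaining cases we construct a Lyapunov function which need not be differentiable, but whose derivative along the semigroup exists and is continuous. Fix $\mu>\omega$. For a continuous seminorm $V$ on $X$ put
\[
\cI V(x)=\inf_{v\in U}\bigl(V(x+Bv)+\norm v\bigr),\qquad
\cT V(x)=\int_0^\infty\e^{-\mu t}\bigl(\norm{S_tx}+\mu\,\cI V(S_tx)\bigr)\drm t .
\]
Both are again continuous seminorms, both depend monotonically on $V$, and $\cI V\le V$. The map $\cT$ is the Bellman operator of a controller who may replace $x$ by $x+Bv$ at the times of a Poisson process of intensity $\mu$. Problems of this kind were studied in stochastic control by Wang \cite{Wan} and by Dupuis and Wang \cite{DW}.

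Let $V_0=0$, $V_{n+1}=\cT V_n$, and $c_n=\sup_{\norm x\le1}V_n(x)<\infty$. The sequence $(V_n)$ increases, and for $h\geq0$
\begin{equation}\label{eq:DPP}
V_{n+1}(x)=\int_0^h\e^{-\mu t}\bigl(\norm{S_tx}+\mu\,\cI V_n(S_tx)\bigr)\drm t+\e^{-\mu h}V_{n+1}(S_hx).
\end{equation}

\begin{proposition}\label{prop:iteration}
If $c:=\sup_nc_n<\infty$ for some $\mu>\omega$, then \eqref{eq:system} has a stabilizing homogeneous feedback.
\end{proposition}

\begin{proof}
We first compare consecutive iterates by an argument from the theory of concave operators \cite{Kra}. For $\theta\in[0,1]$ we have $\cI(\theta V)\geq\theta\,\cI V$, and hence
\[
\cT(\theta V)\geq\theta\,\cT V+(1-\theta)V_1 .
\]
Put $\kappa=(1+\mu c)^{-1}$ and $\theta_n=1-(1-\kappa)^n$. From $\cI V_n\le c\norm\cdot$ we get $V_1\geq\kappa V_{n+1}$ for all $n$. We claim that $V_n\geq\theta_nV_{n+1}$. This is trivial for $n=0$, and the induction step is
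\[
V_{n+1}\geq\cT(\theta_nV_{n+1})\geq\bigl(\theta_n+(1-\theta_n)\kappa\bigr)V_{n+2}=\theta_{n+1}V_{n+2}.
\]
Consequently $\cI V_n\geq\theta_n\cI V_{n+1}$, and $\cI V_{n+1}-\cI V_n\le(1-\kappa)^nc$ on $\Sigma$.

Fix $n$ with $(1-\kappa)^nc<1/(2\mu)$, and let $V=V_{n+1}$. Then Lemma~\ref{lem:selection} applies to $\varphi(x,v)=V(x+Bv)+\norm v-\cI V_n(x)-1/(2\mu)$. It gives a map $f$ with
\[
V(x+Bf(x))+\norm{f(x)}\le\cI V_n(x)+\frac{\norm x}{2\mu}\qquad(x\in X).
\]
In particular $F=\mu f$ is a homogeneous feedback. For $0<h<1/\mu$ we use convexity, the inequality $1-\mu h\le\e^{-\mu h}$, and \eqref{eq:DPP} to obtain
\begin{align*}
V(S_hx+hBF(x))&\le(1-\mu h)V(S_hx)+\mu h\,V(S_hx+Bf(x))\\
&\le V(x)-h\bigl(\norm x+\mu\,\cI V_n(x)\bigr)+\mu h\,V(x+Bf(x))+o(h)\\
&\le V(x)-\tfrac h2\norm x+o(h).
\end{align*}
Now apply Lemma~\ref{lem:lyapunov} with $q=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}(d)]
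Let $\Phi(x)=\int_0^\infty\norm{S_tx}\drm t\in[0,\infty]$. By Fatou's lemma, $X_{\mathrm s}$ is complete under the norm $\norm\cdot+\Phi$. By the open mapping theorem there is $C$ such that each $x\in X$ admits $v\in U$ with $\Phi(x+Bv)+\norm v\le C\norm x$. Fix any $\mu>\omega$. If $V_n\le\Phi$, then by Tonelli's theorem
\[
V_{n+1}(x)\le\int_0^\infty\e^{-\mu t}\Bigl(\norm{S_tx}+\mu\int_t^\infty\norm{S_sx}\drm s\Bigr)\drm t=\Phi(x).
\]
Thus $V_n\le\Phi$ for all $n$. It follows that $\cI V_n\le C\norm\cdot$ and $V_{n+1}\le(1+\mu C)V_1$, so Proposition~\ref{prop:iteration} applies.
\end{proof}

For (b) and (c) we bound $(c_n)$ by sampling an open-loop control. Let $\tau_1<\tau_2<\dots$ be the points of a Poisson process of intensity $\mu$ on $(0,\infty)$; see \cite{Kin} for the elementary facts used below. Its gaps are independent and exponentially distributed, and $\E\sum_{\tau_i\le T}f(\tau_i)=\mu\int_0^Tf(t)\drm t$ for Bochner integrable $f$. For $x\in X$ and a Borel representative of $u\in L_1((0,T);U)$ let
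\begin{equation}\label{eq:zeta}
\zeta(t)=S_tx+\frac1\mu\sum_{\tau_i\le t}S_{t-\tau_i}Bu(\tau_i)\qquad(0\le t\le T).
\end{equation}

\begin{lemma}\label{lem:poisson}
Let $\mu>\omega$ and $T,C>0$. Assume that each $x\in\Sigma$ admits $u$ with $\norm u_{L_1((0,T);U)}\le C$ and $\E\norm{\zeta(T)}\le1/2$. Then $\sup_nc_n<\infty$.
\end{lemma}

\begin{proof}
Fix $x\in\Sigma$ and its control $u$, and let $V=V_{n+1}$. Since $V_n\le V$, we have $\cI V_n(y)\le V(y+Bv)+\norm v$ for all $y$ and $v$. Hence \eqref{eq:DPP} gives, for $s\in[0,T]$ and $y\in X$,
\begin{align*}
V(y)\le{}&\int_0^{T-s}\e^{-\mu t}\Bigl(\norm{S_ty}+\norm{u(s+t)}+\mu V\bigl(S_ty+\mu^{-1}Bu(s+t)\bigr)\Bigr)\drm t\\
&+\e^{-\mu(T-s)}V(S_{T-s}y).
\end{align*}
Put $\sigma_0=0$ and $\sigma_k=\min\{\tau_k,T\}$. For $(s,y)=(\sigma_k,\zeta(\sigma_k))$, the right-hand side is the conditional expectation, given $\tau_1,\dots,\tau_k$, of
\[
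\int_{\sigma_k}^{\sigma_{k+1}}\bigl(\norm{\zeta(t)}+\norm{u(t)}\bigr)\drm t+V(\zeta(\sigma_{k+1})).
\]
Moreover, $\E\sup_{t\le T}\norm{\zeta(t)}\le C':=M_T(1+\norm BC)$ by \eqref{eq:zeta}. Taking expectations and summing, we find $V(x)\le TC'+C+\E V(\zeta(\sigma_k))$ for all $k$. Almost surely $\sigma_k=T$ for large $k$, so dominated convergence gives
\[
V(x)\le TC'+C+\E V(\zeta(T))\le TC'+C+\tfrac12c_{n+1}.
\]
We take the supremum over $x\in\Sigma$. Since $c_{n+1}$ is finite, $c_{n+1}\le2(TC'+C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}(b) and (c)]
By Proposition~\ref{prop:iteration} it suffices to verify the hypothesis of Lemma~\ref{lem:poisson}. For $x\in\Sigma$ let $u$ and $x(\cdot)$ be a control and its solution as in \eqref{eq:decay}, which is available by Proposition~\ref{prop:uniform}. Then $\int_k^{k+1}\norm{u(t)}\drm t\le K\e^{-\epsilon k}$ for $k\in\N_0$. We will choose $T\in\N$ with $K\e^{-\epsilon T}\le1/4$. Then $\norm{x(T)}\le1/4$ and $\norm u_{L_1((0,T);U)}\le KT$. It remains to achieve $\E\norm{\zeta(T)-x(T)}\le1/4$, with $T$ and $\mu$ independent of $x$.

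(b) Fix such a $T$. Let $X$ have type $q>1$; decreasing $q$, we may assume $q\le r$. With $f(t)=S_{T-t}Bu(t)$ we have
\[
\zeta(T)-x(T)=\frac1\mu\Bigl(\sum_{\tau_i\le T}f(\tau_i)-\E\sum_{\tau_i\le T}f(\tau_i)\Bigr).
\]
Let $(\tilde\tau_i)$ be an independent copy of $(\tau_i)$. The union of the two is a Poisson process $(s_i)$ of intensity $2\mu$. Conditionally on $(s_i)$, the signs $\epsilon_i$ recording the origin of $s_i$ are independent and symmetric. By Jensen's inequality and the type inequality,
\[
\E\norm{\zeta(T)-x(T)}\le\frac1\mu\,\E\Bigl\lVert\sum_{s_i\le T}\epsilon_if(s_i)\Bigr\rVert
\le\frac{C_q(2\mu)^{1/q}}\mu\norm f_{L_q((0,T);X)}.
\]
Since $\norm f_{L_q}\le M_T\norm BT^{1/q-1/r}K$ and $q>1$, the right-hand side is at most $1/4$ for large $\mu$.

(c) The sequence $(\delta_B(k))_{k\in\N_0}$ tends to zero. We can therefore choose $T$ such that in addition
\[
2M_1K\sum_{k=0}^{T-1}\e^{-\epsilon k}\delta_B(T-1-k)<\frac18 .
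\]
Next choose $h$ with $1/h\in\N$ so small that this inequality remains true with $\delta_B(l)$ replaced by $d_l=\sup_{0\le s\le h}\norm{(S_{l+s}-S_l)B}$. Divide $(0,T]$ into the intervals $I_j=((j-1)h,jh]$. On $I_j$ let $\bar u$ be the mean of $u$ over $I_j$, and let $G(t)=(S_{T-t}-S_{T-jh})B$. If $t\in I_j\subset(k,k+1]$, then
\[
G(t)=S_{k+1-jh}\bigl(S_{T-1-k+(jh-t)}-S_{T-1-k}\bigr)B,\qquad\text{so}\quad\norm{G(t)}\le M_1d_{T-1-k}.
\]
Averaging does not increase the $L_1$-norm on $(k,k+1]$. We form $\zeta$ with $\bar u$ in place of $u$, and denote by $N_j$ the number of points $\tau_i$ in $I_j$. Then
\[
\zeta(T)-x(T)=\frac1\mu\sum_{\tau_i\le T}G(\tau_i)\bar u(\tau_i)-\int_0^TG(t)u(t)\drm t
+\sum_j\Bigl(\frac{N_j}{\mu h}-1\Bigr)S_{T-jh}B\int_{I_j}u(t)\drm t .
\]
By the choice of $h$, the expected norms of the first two terms add up to at most $1/8$. Each $N_j$ has mean and variance $\mu h$. Hence the expected norm of the third term is at most $(\mu h)^{-1/2}M_T\norm BKT$, which is below $1/8$ for large $\mu$.
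\end{proof}

\section{Application: Coupled Systems of Fourier Multipliers}\label{sec:application}

We use the Fourier transform $\F f(\xi)=\int_{\R^d}f(x)\e^{-\ii\xi\cdot x}\drm x$ and write $g(D)=\F^{-1}g\F$. Let $a\colon\R^d\to\C^{n\times n}$ be continuous. We assume that
\begin{equation}\label{eq:kernel}
\begin{gathered}
k_t=\F^{-1}\e^{-ta}\text{ has entries in }L_1(\R^d)\text{ for all }t>0,\text{ and}\\
S_tf=k_t*f\text{ defines a }C_0\text{-semigroup on }L_1(\R^d)^n.
\end{gathered}
\end{equation}
For $n=1$ this covers the fractional powers of elliptic operators in \cite[Section 4]{EGST}, for instance $a(\xi)=\abs\xi^{2s}$ with $s\in(0,1]$. By the Dyson--Phillips series, it also covers the sum of a diagonal matrix of such symbols and a constant coupling matrix.

The norm $\norm{k_t}_{L_1}$ is comparable to the operator norm of $S_t$ on $L_1(\R^d)^n$. So we may choose $\omega$ such that $\e^{-\omega t}\norm{k_t}_{L_1}$ is bounded. Let $p\in[1,\infty)$ and $X=L_p(\R^d)^n$. By Young's inequality and the density of $L_1\cap L_\infty$, $(S_t)_{t\ge0}$ is a $C_0$-semigroup on $X$; we call its generator $-A$. Since $k_t=S_{t-s}k_s$ column by column, $t\mapsto k_t$ is continuous from $(0,\infty)$ to $L_1$. Hence $t\mapsto S_t$ is norm continuous for $t>0$, and \eqref{eq:D} holds by Lemma~\ref{lem:D}.

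\begin{definition}
A measurable set $E\subset\R^d$ is \emph{thick} if there are $\rho,L>0$ such that $\abs{E\cap(x+(0,L)^d)}\geq\rho$ for all $x\in\R^d$.
\end{definition}

\begin{proposition}[Logvinenko--Sereda, see \cite{Kov}]\label{prop:LS}
Let $E$ be thick, $\Lambda>0$ and $q\in[1,\infty]$. There is $C>0$ such that $\norm f_{L_q(\R^d)}\le C\norm f_{L_q(E)}$ for all $f\in L_q(\R^d)$ with $\supp\F f\subset[-\Lambda,\Lambda]^d$.
\end{proposition}

Given $b\in\C^{n\times m}$, we take $U=L_p(E)^m$ and $Bv=b\,\1_Ev$, where $\1_E$ denotes extension by zero.

\begin{theorem}\label{thm:application}
Assume \eqref{eq:kernel}. Let $E$ be thick, $p\in[1,\infty)$ and $r\in[1,\infty]$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\operatorname{rank}\,[\lambda+a(\xi),\,b]=n$ for all $\xi\in\R^d$ and all $\lambda\in\C$ with $\re\lambda\geq0$.
\item The system \eqref{eq:system} is open-loop stabilizable w.r.t.\ $L_r$.
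\item The system \eqref{eq:system} has a stabilizing homogeneous feedback.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:equivalence}(b) we have to show that (a) is equivalent to \eqref{eq:H}. Let $\mathcal W=\C+\F L_1(\R^d)$. This algebra is closed under complex conjugation, and its elements are Fourier multipliers on $L_p$. By Wiener's lemma, applied to the determinant, a square matrix over $\mathcal W$ is invertible over $\mathcal W$ if it is invertible at every point of $\R^d\cup\{\infty\}$. The operator $R$ is convolution with $\int_0^\infty\e^{-\beta t}k_t\drm t\in L_1$. So for fixed $\lambda$ we have $H_\lambda=h(D)$, where
\[
h=(\lambda+a)(\beta+a)^{-1}=\id+\F\varkappa,\qquad\varkappa\in L_1(\R^d)^{n\times n}.
\]

(i) Assume (a) and let $\re\lambda\geq0$. The matrix $\Gamma=hh^*+bb^*$ is invertible over $\mathcal W$. The identity $\id=hh^*\Gamma^{-1}+bb^*\Gamma^{-1}$ shows that
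\[
X=\ran(H_\lambda)+b\,L_p(\R^d)^m .
\]
Choose a real $\chi_0\in C_{\mathrm c}^\infty(\R^d)$ without zeros on the compact set $\{\det h=0\}$, and $\chi\in C_{\mathrm c}^\infty(\R^d)$ equal to $1$ on $\supp\chi_0$. Then $\Gamma_0=hh^*+\chi_0^2\id$ is invertible over $\mathcal W$, and $(1-\chi)\id=hh^*\Gamma_0^{-1}(1-\chi)$. Hence $P=\chi(D)$ satisfies $(\id-P)X\subset\ran(H_\lambda)$.

By Proposition~\ref{prop:LS} with $q=p'$, the first inequality in \eqref{eq:EGST} holds for $P$ and $\1_E\colon L_p(E)\to L_p(\R^d)$. As in \eqref{eq:split}, every $g\in L_p(\R^d)^m$ can therefore be written as $g=\1_Ev+(\id-P)g_1$. Then $bg=Bv+(\id-P)bg_1$ lies in $\ran(B)+\ran(H_\lambda)$. This proves \eqref{eq:H}.

(ii) Assume that (a) fails at $(\lambda,\xi)$. Then there is $\eta\in\C^n\setminus\{0\}$ with $h(\xi)^\top\eta=0$ and $b^\top\eta=0$. Fix $\psi\in C_{\mathrm c}^\infty(\R^d)\setminus\{0\}$, and for $s>0$ put
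\[
\phi_s(x)=s^{-d/p'}\e^{-\ii\xi\cdot x}\psi(x/s)\,\eta .
\]
We identify $X'$ with $L_{p'}(\R^d)^n$ by the bilinear pairing. The norm of $\phi_s$ is positive and independent of $s$, and $B'\phi_s=0$. Since $H_\lambda'\phi(y)=\phi(y)+\int\varkappa(x)^\top\phi(x+y)\drm x$ and $h(\xi)^\top\eta=0$, we have
\[
\norm{H_\lambda'\phi_s}_{L_{p'}}\le\int_{\R^d}\abs{\varkappa(x)^\top\eta}\,\norm{\psi(\cdot+x/s)-\psi}_{L_{p'}}\drm x\to0\qquad(s\to\infty).
\]
Thus \eqref{eq:Hdual} fails, and so does \eqref{eq:H}.
\end{proof}

\begin{remark}
Let $s\in(0,1]$, let $E$ be thick, and consider
\[
\dot x_1=-(-\Delta)^sx_1+x_1+\1_Eu,\qquad\dot x_2=-(-\Delta)^sx_2+x_2+x_1 .
\]
Here the rank condition holds for all $\lambda\in\C$. Applying Theorem~\ref{thm:application} to $a-\gamma$, we obtain for each $p\in[1,\infty)$ a homogeneous feedback with any prescribed decay rate $\gamma$.

No operator $P$ satisfies \eqref{eq:EGST} with $\omega_P>0$ for this system. Indeed, with $T_t=\e^{t}\e^{-t(-\Delta)^s}$ we have $S_t(f_1,f_2)=(T_tf_1,\,T_tf_2+tT_tf_1)$. By \eqref{eq:split}, each $f_2$ would have a partner $f_1$ for which this orbit decays exponentially. Then all orbits of $(T_t)_{t\ge0}$ would be bounded. By the uniform boundedness principle, this contradicts $\norm{T_t}=\e^t$.
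\end{remark}

\end{document}
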